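# Borwein's Norm Duality Theorem Needs More than Hahn-Banach but Not Dependent Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, in Zermelo-Fraenkel set theory ZF, Borwein's norm duality theorem is equivalent to the Hahn-Banach theorem together with Blass's axiom of dependent multiple choice. Assuming that ZF is consistent, we construct a model of ZF in which both principles hold while a countable family of pairs has no choice function. In particular, dependent multiple choice does not imply dependent choice in ZF. Under the same assumption, norm duality does not follow from the Hahn-Banach theorem, and it implies neither dependent choice nor the open mapping theorem. In contrast, we prove that the Lyusternik-Graves theorem is equivalent in ZF to dependent choice.

**Key words:** convex process, norm duality, Hahn-Banach theorem, dependent multiple choice, symmetric extension, Lyusternik-Graves theorem.

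**AMS 2020 Subject Classification:** 03E25, 03E35, 46A22, 46A30, 49J53.

The norm duality theorem for sublinear mappings is due to Borwein [5]. Aragón Artacho [1] gave a direct proof whose only stated prerequisite is the Hahn-Banach theorem (HB). With the axiom of choice available, this is a matter of exposition. In ZF it raises a mathematical question, since the last step of that proof builds a series by successive selections and so uses the axiom of dependent choice (DC). Does the theorem follow from HB alone? If not, does it require DC? We show that both answers are negative, provided that ZF is consistent. What must be added to HB is exactly the axiom of dependent multiple choice (DMC) of Blass [4]. Our main result is that HB and DMC together do not yield even a choice function for countably many pairs.

The strength of HB was studied by Luxemburg [13], Pincus [15], and Pincus and Solovay [16]. Fellhauer [7] derived weak choice principles from the uniform boundedness theorem, and Ekeland's variational principle is known to be equivalent to DC [6]. For separable spaces the basic principles need no choice, see [2]. Fossy and Morillon [8] proved that DMC is equivalent to the Baire category theorem for compact Hausdorff spaces. In set theory with atoms DMC does not imply DC, because the second Fraenkel model satisfies the full axiom of multiple choice. That argument is not available in ZF, where multiple choice implies the axiom of choice [12, Chapter 9]. To our knowledge, whether DMC implies DC in ZF has remained open; see [8, 11] for background.

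All vector spaces are real, and $\mathbb B$ denotes the closed unit ball. A mapping $F:X\rightrightarrows Y$ between normed spaces is *sublinear* if its graph $\operatorname{gph}F$ is a convex cone containing the origin. Its *outer* and *inner norms* are
$$\|F\|^+=\sup_{x\in\mathbb B}\ \sup_{y\in F(x)}\|y\|,\qquad \|F\|^-=\sup_{x\in\mathbb B}\ \inf_{y\in F(x)}\|y\|,$$
with $\inf\emptyset=\infty$. The *upper adjoint* $F^{*+}:Y^*\rightrightarrows X^*$ is given by
$$x^*\in F^{*+}(y^*)\iff \langle x^*,x\rangle\le\langle y^*,y\rangle\ \text{ for all }(x,y)\in\operatorname{gph}F.$$
Reversing the inequality defines the *lower adjoint* $F^{*-}$. The two adjoints have opposite graphs, and hence the same norms. The *norm duality theorem* consists of two assertions. For every sublinear $F$ between normed spaces,
$$\|F\|^+=\|F^{*-}\|^-=\|F^{*+}\|^-,\tag{1}$$
and, whenever in addition $Y$ is a Banach space and $\operatorname{gph}F$ is closed,
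$$\|F\|^-=\|F^{*-}\|^+=\|F^{*+}\|^+.\tag{2}$$

In ZF, completeness can be defined by Cauchy sequences or, more restrictively, by Cauchy filters (compare [3]). Our results hold with either definition. Where completeness is a hypothesis we use only sequences, and the Banach spaces that we construct are complete in the stronger sense. They are built from the spaces $\ell_1(I)$ and $\ell_\infty(I)$ of summable and of bounded real functions on a set $I$. No choice is needed to identify $\ell_1(I)^*$ with $\ell_\infty(I)$. If $u\in\ell_1(I)$, then every set $\{|u|>\varepsilon\}$ with $\varepsilon>0$ is finite. Thus, on any subset of $I$ where $u$ is not identically zero, $|u|$ attains its maximum on a nonempty finite set.

By HB we mean that a linear functional on a subspace, dominated by a real-valued sublinear function on the whole space, has a linear extension dominated by the same function. A *tree* will be a nonempty set $\mathcal T$ of finite sequences, closed under initial segments, in which every member has a *child*, that is, an extension by one term. We write $t^-$ for $t$ with its last term removed. The $n$th *level* consists of the members of length $n$. The two choice principles are the following.

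**DC.** Every tree has an infinite branch.

**DMC.** Every tree contains a tree all of whose levels are finite.

**Theorem 1 (Exact Strength).** *In ZF, assertion* (1) *is equivalent to HB. Moreover, the following are equivalent in ZF:*

(a) *the norm duality theorem;*

(b) *assertion* (2);

(c) *a bounded linear operator $T$ between Banach spaces is onto whenever there is $c>0$ with $\|T^*x^*\|\ge c\|x^*\|$ for all $x^*$;*

(d) *HB and DMC.*

**Theorem 2 (Independence).** *If ZF is consistent, then so is ZF together with HB, DMC, and the existence of a sequence of two-element sets no infinite subsequence of which has a choice function.*

The proofs rest on three known results. The first is from [13], and we recall its short proof.

**Theorem 3 (Luxemburg).** *In ZF, suppose that for every proper filter $\mathcal D$ on a set $I$ there is a finitely additive probability $\mu$, defined on all subsets of $I$, with $\mu(D)=1$ for $D\in\mathcal D$. Then HB holds.*

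*Proof.* Let $p$ be the dominating function, and let $I$ be the set of all linear extensions $i\le p$ of the given functional to subspaces. Extension by one dimension needs no choice, so the sets $I_x=\{i\mid x\in\operatorname{dom}i\}$ generate a proper filter. Take $\mu$ for this filter. Since $-p(-x)\le i(x)\le p(x)$, the integral $\int_{I_x}i(x)\,d\mu(i)$ exists, and as a function of $x$ it is the required extension. $\square$

For the second, see [12, Chapter 5]. Let $V$ be a model of ZFC, and in $V$ let $G$ be an abelian group of automorphisms of a complete Boolean algebra $\mathcal A$. Let $\mathcal F$ be a filter of subgroups of $G$; it is automatically normal. An $\mathcal A$-name is *hereditarily symmetric* if its stabilizer belongs to $\mathcal F$ and all names in its domain are hereditarily symmetric.

**Theorem 4 (Symmetric Extensions).** *For $g\in G$, Boolean values satisfy*
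$$g[\![\varphi(\dot x_1,\dots,\dot x_k)]\!]=[\![\varphi(g\dot x_1,\dots,g\dot x_k)]\!].$$
*If $\Gamma\subset\mathcal A$ is generic over $V$, the values of the hereditarily symmetric names form a transitive model $N$ of ZF with $V\subset N\subset V[\Gamma]$.*

The third (see [17, Theorem 5.23]) will be applied only in $V$.

**Theorem 5 (Markov-Kakutani).** *A commuting family of continuous affine self-maps of a nonempty compact convex subset of a Hausdorff locally convex space has a common fixed point.*

**Proof of Theorem 1.** Step 1 and the first half of Step 2 follow the scheme of [1].

STEP 1. We show that HB implies (1). For $y^*\in Y^*$ and $d\ge0$ we claim that
$$\langle y^*,y\rangle\le d\|x\|\ \text{ for all }(x,y)\in\operatorname{gph}F\iff F^{*-}(y^*)\cap d\mathbb B\ne\emptyset.\tag{3}$$
The implication from right to left is immediate. For the other, put
$$p(z)=\inf\{d\|z+x\|-\langle y^*,y\rangle\mid (x,y)\in\operatorname{gph}F\}.$$
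Then $|p(z)|\le d\|z\|$, and $p$ is sublinear because the graph is a convex cone. By HB there is a linear $x^*\le p$. It has norm at most $d$, and $\langle x^*,-x\rangle\le p(-x)\le-\langle y^*,y\rangle$ on the graph. This proves (3). Consequently,
$$\sup_{y\in F(\mathbb B)}\langle y^*,y\rangle=\inf_{x^*\in F^{*-}(y^*)}\|x^*\|.$$
By HB, $\|y\|=\sup_{y^*\in\mathbb B}\langle y^*,y\rangle$, so taking the supremum over $y^*\in\mathbb B$ gives (1).

STEP 2. We show that HB and DMC imply (2). The inequality $\|F^{*+}\|^+\le\|F\|^-$ follows from the definitions. Let $\|F^{*+}\|^+<r<\infty$. We first prove that
$$\mathbb B\subset\operatorname{cl}F^{-1}(r\mathbb B).\tag{4}$$
Otherwise the separation theorem, which follows from HB in ZF, provides $\bar x\in\mathbb B$, $x^*\in X^*$ and $d\ge0$ with
$$\sup\{\langle x^*,x\rangle\mid x\in F^{-1}(r\mathbb B)\}=rd<\langle x^*,\bar x\rangle.$$
By homogeneity, $\langle x^*,x\rangle\le d\|y\|$ on $\operatorname{gph}F$. Applying (3) to $F^{-1}$, we find $y^*$ with $\|y^*\|\le d$ and $x^*\in F^{*+}(y^*)$. Then $\|x^*\|\le rd$, a contradiction.

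Fix $\bar x\in\mathbb B$ and $0<\varepsilon<1$. Let $\mathcal T$ consist of the finite sequences $t=((x^t_1,y^t_1),\dots,(x^t_n,y^t_n))$ in $\operatorname{gph}F$ such that
$$\|y^t_k\|\le r\varepsilon^{k-1}\quad\text{and}\quad\|\bar x-x^t_1-\dots-x^t_k\|\le\varepsilon^k\qquad(1\le k\le n).$$
Multiplying (4) by $\varepsilon^n$ shows that each such sequence has a child. By DMC, $\mathcal T$ contains a tree $\mathcal T'$ with finite levels $\mathcal T'_n$.

We may be unable to find a branch of $\mathcal T'$, but convexity allows us to average instead. Put $w(\emptyset)=1$, and divide the weight $w(t)$ of each $t\in\mathcal T'$ equally among its children in $\mathcal T'$. The weights on each level add up to one. Define
$$(u_n,v_n)=\sum_{t\in\mathcal T'_n}w(t)\sum_{k=1}^n(x^t_k,y^t_k)\in\operatorname{gph}F.$$
Then $\|\bar x-u_n\|\le\varepsilon^n$ and
$$\|v_{n+1}-v_n\|=\Big\|\sum_{t\in\mathcal T'_{n+1}}w(t)y^t_{n+1}\Big\|\le r\varepsilon^n.$$
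Hence $v_n$ converges to some $\bar y$ with $\|\bar y\|\le r/(1-\varepsilon)$, and $\bar y\in F(\bar x)$ since the graph is closed. Letting $\varepsilon\to0$, we get $\|F\|^-\le r$. This proves (2). With Step 1, it shows that (d) implies (a), which contains (b).

STEP 3. Assume (b), and let $T:Y\to X$ be as in (c). The mapping $F=T^{-1}$ is sublinear with closed graph, and $x^*\in F^{*+}(y^*)$ means $T^*x^*=y^*$. Thus $\|F\|^-=\|F^{*+}\|^+\le1/c$, and $T$ is onto. So (b) implies (c).

Now assume (c), and let $\mathcal T$ be a tree. Define a bounded operator $T:\ell_1(\mathcal T\setminus\{\emptyset\})\to\ell_1(\mathcal T)$ by
$$(Tu)(s)=\sum_{t^-=s}u(t)-\tfrac12u(s),\qquad\text{where }u(\emptyset):=0.$$
For $f\in\ell_\infty(\mathcal T)$ we have $(T^*f)(t)=f(t^-)-\frac12f(t)$. Every $s$ has a child, so $\|T^*f\|\ge|f(s)|-\frac12\|f\|$ for all $s$. Therefore $\|T^*f\|\ge\frac12\|f\|$.

By (c) there is $u$ for which $Tu$ is the indicator of $\{\emptyset\}$. If $s=\emptyset$ or $u(s)\neq0$, then $u$ does not vanish on all the children of $s$. Starting from $\emptyset$, keep at each retained node those children at which $|u|$ is largest. This defines a tree with finite levels, so DMC holds.

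STEP 4. It remains to derive HB from each of (1) and (c). Let $\mathcal D$ be a proper filter on $I$, and let $Z\subset\ell_\infty(I)$ be the closed subspace of functions tending to zero along $\mathcal D$. Each hypothesis yields $\phi\in\ell_\infty(I)^*$ with
$$\|\phi|_Z\|<\|\phi\|.\tag{5}$$
Under (c) this holds because the inclusion of $Z$ in $\ell_\infty(I)$ is not onto. Under (1), let $F(u)=\{\lim_{\mathcal D}u\}$ when the limit exists, and $F(u)=\emptyset$ otherwise. Then $\|F\|^+=1$, so there is $\phi\in F^{*+}(1)$. It extends the limit functional and hence satisfies (5).

The set functions
$$\nu(A)=\sup\{\phi(u)\mid |u|\le1_A\},\qquad\mu(A)=\inf_{D\in\mathcal D}\nu(A\cap D)$$
are nonnegative and finitely additive. For $D\in\mathcal D$ we have $\mu(I\setminus D)=0$ and $\nu(I\setminus D)\le\|\phi|_Z\|$. Thus $\mu(I)\ge\|\phi\|-\|\phi|_Z\|>0$. Normalizing $\mu$ and applying Theorem 3 completes the proof. $\square$

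**Corollary 6.** *If ZF is consistent, the norm duality theorem is not provable in ZF + HB, even for closed linear relations between Banach spaces.*

*Proof.* In the model of Halpern and Lévy [10], every proper filter extends to an ultrafilter, so HB holds. That model has an infinite set of reals with no countably infinite subset. Consider the tree of injective finite sequences from this set. A subtree with finite levels would have a branch, obtained by always taking the child with the smallest last term. This is impossible, so DMC fails, and with it (c). $\square$

If countable choice is assumed, a tree with finite levels is countable, and DMC is equivalent to DC. Theorem 2 says that in ZF the averaging in Step 2 gives a real saving.

The difficulty in proving it is that sets of ordinals are linearly ordered. A symmetry that exchanges the members of a pair must therefore fix each set of ordinals selected by a multiple choice. We place the $n$th pair $n+1$ stages above the random bits. Successive rounds of choices push the symmetry further down, and Step 1 below rations the stages so that it does not reach the selected bits.

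**Proof of Theorem 2.** We work in a model $V$ of ZFC. Throughout, $n\ge1$, and $\alpha,\beta,\gamma,\xi$ denote countable ordinals.

STEP 1. We construct finite sets $E_n(\alpha)$ of ordinals such that
$$\max E_n(\alpha)=\alpha,\qquad|E_n(\alpha)|\le n,\qquad\lim_{n\to\infty}\big(n-|E_n(\alpha)|\big)=\infty,\tag{6}$$
and, whenever $\alpha\le\beta$,
$$E_n(\beta)\cap(\alpha+1)=E_n(\alpha)\quad\text{for all large }n.\tag{7}$$
Coherent families of this kind are familiar from the theory of walks on ordinals [19].

Put $E_n(0)=\{0\}$. Given $\beta>0$, take $\beta_1\le\beta_2\le\cdots<\beta$ such that every $\alpha<\beta$ is at most some $\beta_k$. By the induction hypothesis there are $n_1<n_2<\cdots$ such that, for $n\ge n_k$ and $j\le k$,
$$|E_n(\beta_k)|\le n-k,\qquad E_n(\beta_k)\cap(\beta_j+1)=E_n(\beta_j).$$
Set $E_n(\beta)=E_n(\beta_k)\cup\{\beta\}$ for $n_k\le n<n_{k+1}$, and $E_n(\beta)=\{\beta\}$ for $n<n_1$. Then (6) holds. Property (7) holds for $\alpha=\beta_j$, and hence, by the induction hypothesis, for every $\alpha\le\beta_j$.

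STEP 2. We define the group and the filter. Let $S_n$ be the set of sequences $t=(t_1,\dots,t_{|t|})$ of countable ordinals with $0\le|t|\le n+1$. We regard the sets $S_n$ as pairwise disjoint and write $o_n$ for the empty sequence in $S_n$. The sequences of length $n+1$ are called *leaves*. Let $S_n(\alpha)$ consist of those $t\in S_n$ all of whose terms, except possibly the last, are smaller than $\alpha$.

Let $G_n$ be the additive group of functions $g:S_n\to\mathbb Z_2$ such that, for every $t$ which is not a leaf,
$$g(t^\frown\xi)=g(t)\quad\text{for all but countably many }\xi.\tag{8}$$
Such a function is determined by its values on the leaves. Put $G=\bigoplus_nG_n$, and view its elements as functions on $\bigcup_nS_n$.

For $\bar\gamma=(\gamma_1,\dots,\gamma_{n+1})$ define $\sigma_{\bar\gamma}:S_n\to\mathbb Z_2$ by
$$\sigma_{\bar\gamma}(t)=1\iff t_i\ge\gamma_i\ \text{ for all }i\le|t|.$$
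Then $\sigma_{\bar\gamma}\in G_n$ and $\sigma_{\bar\gamma}(o_n)=1$. Call $\bar\gamma$ *$(n,\alpha)$-admissible* if it begins with the increasing enumeration of $E_n(\alpha)$. In that case $\gamma_k=\alpha$, where $k=|E_n(\alpha)|\le n$. Hence $\sigma_{\bar\gamma}$ vanishes at every $t\in S_n(\alpha)$ with $|t|>k$, while its values for $|t|\le k$ depend only on $E_n(\alpha)$. So the restriction of $\sigma_{\bar\gamma}$ to $S_n(\alpha)$ is the same for all $(n,\alpha)$-admissible $\bar\gamma$. We denote it by $\sigma_n^\alpha$, and record three facts.

(i) The function $\sigma_n^\alpha$ vanishes on the leaves in $S_n(\alpha)$.

(ii) If $\alpha\le\beta$, then $\sigma_n^\beta$ extends $\sigma_n^\alpha$ for all large $n$, by (7).

(iii) The last term of an $(n,\alpha)$-admissible sequence can be prescribed arbitrarily.

For $m\ge0$, let $H(\alpha,m)$ be the subgroup of those $g\in G$ for which
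$$g|_{S_n(\alpha)}=0\ \text{ if }n\le m,\qquad g|_{S_n(\alpha)}\in\{0,\sigma_n^\alpha\}\ \text{ if }n>m.$$
If $m'\ge m$, then $H(\alpha,m')$ has index at most $2^{m'-m}$ in $H(\alpha,m)$. By (ii), for $\alpha\le\beta$ and any $m$,
$$H(\beta,m')\subset H(\alpha,m)\quad\text{for all large }m'.\tag{9}$$
These groups are therefore a base for a filter $\mathcal F$ of subgroups. It has the following property.

(P) *Given $H,H_0,H_1,\ldots\in\mathcal F$ and a countable set $L_0$ of leaves, there is $H'\in\mathcal F$ contained in $H$ such that all elements of $H'$ vanish on $L_0$ and each $H'\cap H_j$ has finite index in $H'$.*

Indeed, we may assume that the given groups belong to the base. Take $\beta$ larger than their ordinal parameters and than all terms of the leaves in $L_0$. By (9), $H'=H(\beta,m)\subset H$ for some $m$. Its elements vanish on $L_0$ by (i). Again by (9), each $H_j$ contains some $H(\beta,m_j)$ with $m_j\ge m$, and this group has finite index in $H'$.

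STEP 3. We define the model and the pairs. Let $L$ be the set of all leaves, and let $\mathcal A$ be the measure algebra of the fair product probability on $\mathbb Z_2^L$. It is complete and satisfies the countable chain condition. Each of its elements is represented by a set depending on countably many coordinates. An element $g\in G$ acts on $\mathcal A$ by the measure-preserving translation $r\mapsto r+g|_L$. Let $\Gamma$ be generic, and let $N$ be the model given by Theorem 4.

For a set $Z$ of names, let $Z^\bullet$ be the name with domain $Z$ and constant value $1$. Canonical names for ordered pairs and sequences are formed with this operation, which commutes with the action of $G$.

Starting at the leaves, we define hereditarily symmetric names $\dot a_t^i$, for $t\in S_n$ and $i\in\mathbb Z_2$, such that
$$g\dot a_t^i=\dot a_t^{\,i+g(t)}\quad(g\in G),\qquad[\![\dot a_t^0\ne\dot a_t^1]\!]=1.\tag{10}$$
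For a leaf $t$, let $\dot a_t^i$ be the canonical name for the bit $r(t)+i$. It has domain $\{\check\emptyset\}$, and its value there is the class of $\{r\mid r(t)+i=1\}$. Then (10) holds.

If $t$ is not a leaf and $v:\omega_1\to\mathbb Z_2$, let $\dot c_{t,v}$ be the canonical name for the sequence $\big(\dot a_{t^\frown\xi}^{v(\xi)}\big)_{\xi<\omega_1}$. Put
$$\dot a_t^i=\{\dot c_{t,v}\mid v(\xi)=i\text{ for all but countably many }\xi\}^\bullet.$$
By induction, $g\dot c_{t,v}=\dot c_{t,v'}$, where $v'(\xi)=v(\xi)+g(t^\frown\xi)$. Together with (8), this gives the first part of (10). Also by induction, different functions $v$ give names that are forced to be different. Thus $\dot a_t^0$ and $\dot a_t^1$ are forced to be disjoint and nonempty, which gives the second part.

If all terms of $t\in S_n$ are smaller than $\alpha$, then $t$ and its one-term extensions in $S_n$ lie in $S_n(\alpha)$. So $H(\alpha,n)$ fixes the names attached to $t$. It follows that all these names are hereditarily symmetric.

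Let $P_n$ be the value of $\{\dot a_{o_n}^0,\dot a_{o_n}^1\}^\bullet$. These names are fixed by $G$, so $(P_n)$ is a sequence of two-element sets in $N$.

Suppose that a condition $p\neq0$ forces a hereditarily symmetric $\dot f$ to be a choice function for infinitely many $P_n$. Let $H(\alpha,m)$ fix $\dot f$. There are $n>m$, $i\in\mathbb Z_2$ and $0\ne q\le p$ such that $q$ forces $\dot f(n)=\dot a_{o_n}^i$. The condition $q$ depends on countably many leaves. By (iii), we can take an $(n,\alpha)$-admissible $\bar\gamma$ with $\gamma_{n+1}$ larger than the last terms of all those leaves.

Let $g$ equal $\sigma_{\bar\gamma}$ on $S_n$ and zero elsewhere. Then $g\in H(\alpha,m)$, $gq=q$ and $g(o_n)=1$. Hence $q$ also forces $\dot f(n)=\dot a_{o_n}^{i+1}$, contradicting (10). So no infinite subsequence of $(P_n)$ has a choice function in $N$.

STEP 4. We verify DMC in $N$. Let $\mathcal T\in N$ be a tree, with a hereditarily symmetric name $\dot{\mathcal T}$ fixed by $H\in\mathcal F$. The tree has a branch in $V[\Gamma]$, which satisfies ZFC. By the countable chain condition, there is in $V$ a sequence $(\dot x_i)_{i<\omega}$ of hereditarily symmetric names whose values $x_i$ include all nodes of this branch. We take $\dot x_0=\check\emptyset$. The Boolean values
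$$b_{ik}=[\![\dot x_k\in\dot{\mathcal T}\text{ and }\dot x_k\text{ is a child of }\dot x_i]\!]$$
together depend on countably many leaves. By (P), there is $H'\subset H$ in $\mathcal F$ which fixes every $b_{ik}$ and under which every $\dot x_i$ has a finite orbit.

Let $O_i$ be the value of $\{h\dot x_i\mid h\in H'\}^\bullet$. All these names are fixed by $H'$, so $(O_i)_{i<\omega}$ is a sequence of nonempty finite sets in $N$, with $O_0=\{\emptyset\}$. In $N$, define a relation on $\omega$ by
$$i\prec k\iff O_k\subset\mathcal T\setminus\{\emptyset\}\ \text{ and }\ O_i=\{t^-\mid t\in O_k\}.$$
Suppose that $x_k\in\mathcal T$ is a child of $x_i$. Then $hb_{ik}=b_{ik}\in\Gamma$ for every $h\in H'$. By Theorem 4, the value of $h\dot x_k$ lies in $\mathcal T$ and is a child of the value of $h\dot x_i$. Therefore $i\prec k$.

Our branch thus gives an infinite chain $0=i_0\prec i_1\prec\cdots$ in $V[\Gamma]$. Some infinite chain starting at $0$ also exists in $N$. Otherwise the countable set of finite chains starting at $0$ would carry, in $N$, an ordinal rank that decreases under extension, and this rank would exclude an infinite chain in $V[\Gamma]$. For a chain $(i_j)$ in $N$, the sets $O_{i_j}$ are the levels of a tree contained in $\mathcal T$. This proves DMC.

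STEP 5. We verify HB in $N$. Obtaining HB by averaging over symmetries goes back to Pincus [15], and the use of random reals for this purpose to Pincus and Solovay [16].

In $N$, let $\mathcal D$ be a proper filter on a set $I$, and let $\mathcal P$ be the power set of $I$. Take hereditarily symmetric names $\dot I,\dot{\mathcal D},\dot{\mathcal P}$, all fixed by some $H\in\mathcal F$. Let $b\in\Gamma$ be the Boolean value of the statement that $\dot{\mathcal P}$ is an algebra of subsets of $\dot I$ and $\dot{\mathcal D}$ is a proper filter in it. Both $b$ and the set of names $\Sigma=\operatorname{dom}\dot{\mathcal P}$ are $H$-invariant.

In $V$, let $K$ be the set of families $(f_x)_{x\in\Sigma}$ in $L^\infty(\mathbb Z_2^L)$ with $0\le f_x\le1$ such that, for all $x,y,z\in\Sigma$, the following hold almost everywhere on the indicated sets:
$$\begin{aligned}
f_x&=f_y&&\text{on }b\wedge[\![x=y]\!],\\
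f_x&=1&&\text{on }b\wedge[\![x\in\dot{\mathcal D}]\!],\\
f_z&=f_x+f_y&&\text{on }b\wedge[\![x,y\in\dot{\mathcal P},\ x\cap y=\emptyset,\ z=x\cup y]\!].
\end{aligned}\tag{11}$$
The set $K$ is convex, and compact in the product of the weak* topologies. To see that it is nonempty, take a name $\dot U$, not necessarily symmetric, which $b$ forces to be an ultrafilter on $\dot I$ extending $\dot{\mathcal D}$. The indicators of the sets $[\![x\in\dot U]\!]$ satisfy (11).

The group $H$ acts on $L^\infty$ by translations, and on families by $(hf)_{hx}=h(f_x)$. These maps are affine and continuous, they commute, and they preserve $K$ by Theorem 4. By Theorem 5 there is $f\in K$ with $h(f_x)=f_{hx}$ for all $h\in H$ and $x\in\Sigma$.

Let $\dot f_x$ be the name of the real number determined by the random variable $f_x$. As a Dedekind cut, it contains a rational $\rho$ with Boolean value $[f_x>\rho]$. Linear identities between random variables that hold almost everywhere on a condition are forced by that condition, see [18]. We have $h\dot f_x=\dot f_{hx}$ for $h\in H$. So $\dot f_x$ is fixed by the stabilizer of $x$ in $H$, and is hereditarily symmetric.

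The canonical name for the set of all pairs $(x,\dot f_x)$, $x\in\Sigma$, is fixed by $H$. Its value therefore belongs to $N$. By (11), this value is a function whose restriction to $\mathcal P$ is a finitely additive probability equal to one on $\mathcal D$. Theorem 3, applied in $N$, gives HB. $\square$

Norm duality is usually regarded as a form of the open mapping theorem, so one may ask whether it implies that theorem. It does not, as a known type of example shows (compare [3, 7]). In $N$, regard the pairs $P_n$ as disjoint, and let
$$X=\Big\{u\in\ell_1\Big(\bigcup_nP_n\Big)\ \Big|\ \sum_{a\in P_n}u(a)=0\text{ for all }n\Big\}.$$
This is a closed subspace, hence a Banach space. A vector $u\in X$ chooses from every pair on which it is nonzero the point where it is positive. Hence every $u\in X$ has finite support. Division by $n$ on $P_n$ is then a bounded bijection of $X$ with unbounded inverse. Likewise, the operators $u\mapsto n\,u1_{P_n}$ are pointwise bounded but not uniformly bounded. Combining this example with Theorems 1 and 2 and the equivalence from [8], we obtain the following.

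**Corollary 7.** *Suppose that ZF is consistent. In ZF, the norm duality theorem implies none of the following: DC, choice for countable families of pairs, the open mapping theorem, the closed graph theorem, the uniform boundedness theorem. The same is true of DMC and of the Baire category theorem for compact Hausdorff spaces, even in the presence of HB.*

A last question is whether averaging can also replace DC in the iteration behind the Lyusternik-Graves theorem, the smooth counterpart of Step 2 in the proof of Theorem 1. It cannot.

**Theorem 8 (Lyusternik-Graves).** *In ZF, DC is equivalent to the following statement: if $f:Y\to X$ is a continuously differentiable mapping between Banach spaces and $Df(0)$ is onto, then $f$ maps every neighborhood of $0$ onto a neighborhood of $f(0)$. The statement for continuous polynomials of degree at most four already implies DC.*

*Proof.* The classical proof [9] uses the open mapping theorem, the mean value inequality and an iteration, all of which are available under DC. We prove the converse.

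STEP 1. We show that, given nonempty sets $B_1,B_2,\dots$, one can select a nonempty finite subset of each. The argument is of the kind used in [7]. Let $A_n=B_1\times\dots\times B_n$, and let $T$ be the operator on $\ell_1(\bigcup_nA_n)$ that divides by $n$ on $A_n$. It is injective and not bounded below, so by hypothesis it is not onto. Its range contains every vector supported by finitely many $A_n$. Hence some $u$ is nonzero on infinitely many $A_n$. For each $k$, take the first $n\ge k$ with $u|_{A_n}\ne0$, and project to $B_k$ the points of $A_n$ at which $|u|$ is largest.

STEP 2. Let $\mathcal T$ be a tree, and let $S$ be a transitive set with $\mathcal T\subset S$. For $a,b\in S$ define a nonempty set $\Phi(a,b)\subset S$ by
$$\Phi(a,b)=\begin{cases}a\,\triangle\,b&\text{if }a\ne b,\\ \text{the set of children of }a\text{ in }\mathcal T&\text{if }a=b\in\mathcal T,\\ \{a\}&\text{if }a=b\notin\mathcal T.\end{cases}$$
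Let $W=\{(a,b,c)\mid a,b\in S,\ c\in\Phi(a,b)\}$, and define $A:\ell_1(W)\to\ell_1(S\times S)$ by $(Au)(a,b)=\sum_cu(a,b,c)$.

The operator $A$ is onto. Indeed, given $w\in\ell_1(S\times S)$, let $B_k$ be the set of selections of $\Phi$ over the finite set $\{|w|>1/k\}$, and apply Step 1. For each $(a,b)$ in the support of $w$, use the first $k$ with $|w(a,b)|>1/k$ to obtain a nonempty finite subset of $\Phi(a,b)$. Spreading $w(a,b)$ equally over this subset gives a preimage of $w$ with the same norm.

For $(\lambda,u)\in\mathbb R\times\ell_1(W)$ define a nonnegative $v\in\ell_1(S)$ and a point $f(\lambda,u)\in\mathbb R\times\ell_1(S\times S)$ by
$$v(c)=\lambda^2\,1_{\{\emptyset\}}(c)+\sum_{a,b\,:\,c\in\Phi(a,b)}u(a,b,c)^2,\qquad f(\lambda,u)=(\lambda,\,Au-v\otimes v),$$
where $(v\otimes v)(a,b)=v(a)v(b)$. Then $f$ is a continuous polynomial of degree four, $f(0)=0$, and $Df(0)(\lambda,u)=(\lambda,Au)$ is onto. So there are $\lambda\ne0$ and $u$ with $Au=v\otimes v$.

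Let $C=\{c\mid v(c)>0\}$, which contains $\emptyset$. If $a,b\in C$, then $(Au)(a,b)>0$. Thus $u(a,b,c)\ne0$ for some $c\in\Phi(a,b)$, and this $c$ lies in $C$. Consequently every node of $\mathcal T\cap C$ has a child in $\mathcal T\cap C$, and
$$a\cap C\ne b\cap C\quad\text{for distinct }a,b\in C.\tag{12}$$

STEP 3. We well-order $C$ by an induction on rank, in the spirit of the proof that multiple choice implies choice [12, Chapter 9]. A linear order on a subset of $C$ determines a well-order of that subset: list its points by decreasing value of $v$, and break ties with the given order. Every point then has finitely many predecessors.

Suppose that the members of $C$ of rank less than $\rho$ have been linearly ordered, and hence well-ordered. By (12), the members of $C$ of rank $\rho$ correspond injectively to subsets of this well-ordered set. Order them lexicographically, and place them after the members of smaller rank. At limit ordinals take unions. This recursion involves no choices and linearly orders $C$. Hence $C$ can be well-ordered. Starting from $\emptyset$ and always taking the least child in $\mathcal T\cap C$, we obtain a branch of $\mathcal T$. $\square$

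In the model $N$, the conclusion of Step 1 holds by DMC. The operator $A$ of Step 2 therefore maps the unit ball onto the unit ball. If $\mathcal T\in N$ is a tree with no branch in $N$, the corresponding polynomial $f$ has an open derivative at $0$, yet $f(0)$ is not an interior point of its range. So in $N$ the norm duality theorem holds, while the Lyusternik-Graves theorem fails even when the derivative is assumed to be open.
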